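\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\VCG}{\operatorname{VCG}}
\newcommand{\cC}{\mathcal C}

\title{Randomized Truthful Scheduling with Submodular Costs:\\
A Reduction to Weighted VCG and a Tight Bound of $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $m$ unrelated machines with additive costs, the best truthful approximation ratio for the makespan is $m$ for deterministic mechanisms. Recent work shows that it is $(m+1)/2$ for truthful-in-expectation (TIE) mechanisms when $m\ge3$. The randomized lower bound is proved by eliminating interactions between jobs. When machines have setup times or other economies of scale, jobs must interact, and no description of TIE mechanisms was available.

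We prove a Roberts-type theorem for this setting, for every number of machines. Costs range over all monotone submodular functions, or over all XOS, subadditive, or monotone functions. Consider a TIE mechanism that assigns each job to exactly one machine and whose approximation ratio is bounded independently of the number of jobs. Call it \emph{padding-invariant} if it ignores job labels and is unaffected by appending an additive job that some machine can process for free. We show that every such padding-invariant mechanism is a lottery over weighted VCG mechanisms, in the sense that on almost every instance each machine's bundle has the same distribution under both.

Padding invariance can be imposed without worsening the approximation ratio. Hence, with no invariance assumption, every TIE mechanism on these domains has ratio at least $m$ for the expected makespan when the number of jobs is unrestricted. This matches deterministic VCG. More generally, for every monotone norm of the loads, a deterministic weighted VCG mechanism is optimal among all TIE mechanisms. The key ingredient is a \emph{switch}, an auxiliary job that cancels one machine's costs for the original jobs. Switches turn truthfulness into a moment problem whose solution is the distribution of the weights.
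\end{abstract}

\section{Introduction}

A basic question in mechanism design is whether there are useful truthful mechanisms other than VCG and its weighted variants. Roberts~\cite{Rob79} proved in 1979 that there are none for deterministic mechanisms on unrestricted valuations with at least three outcomes in the range. His theorem does not cover allocation problems, where an agent cares only about its own bundle, and it does not cover randomized mechanisms. Nisan and Ronen~\cite{NR01} proposed makespan minimization on $m$ unrelated machines as a test case. VCG has approximation ratio $m$ for this problem, and they asked whether truthful mechanisms can do better.

For additive costs, the answer is now known. Christodoulou, Koutsoupias, and Kov\'acs~\cite{CKK23} proved that no deterministic truthful mechanism beats $m$. Truthful-in-expectation (TIE) mechanisms only have to make truthful reporting maximize expected utility. For these, Wang, Xu, and Zhang~\cite{WXZ26} and, concurrently, Anastasiadis, Christodoulou, Koutsoupias, Kov\'acs, and Schecker~\cite{ACK26a} proved a lower bound of $(m+1)/2$. Li~\cite{Li26} showed that this ratio is attained for $m\ge3$. Thus randomization saves asymptotically a factor of two.

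The randomized lower bounds come from structure theorems. Wang, Xu, and Zhang replace any truthful mechanism by a \emph{padding-invariant} one, which is unaffected by extra jobs that some machine can process for free. They then eliminate all interactions among $m$ or more jobs. Li strengthens this to allocation probabilities that treat each job separately. Such a description is specific to additive costs. If two jobs share an expensive setup, the cost of either one depends on where the other goes. Submodular costs are the standard model of such economies of scale. For them, we know of no earlier structure theorem for TIE mechanisms, and the best known ratio lay between the additive lower bound and $m$.

We show that, in this setting, the padding-invariant replacement is nothing more than weighted VCG with random weights.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\smallskip
{\centering\textbf{Our Result}\par}\smallskip
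\emph{For monotone submodular costs and any $m\ge2$, every padding-invariant TIE mechanism whose approximation ratio is bounded independently of the number of jobs is a lottery over weighted VCG mechanisms: on almost every instance, each machine's bundle has the same distribution under both.}
\smallskip
\end{minipage}}
\end{center}

Here every job must be assigned to exactly one machine. The lottery is unique and does not depend on the reports or on the number of jobs. The theorem also holds for XOS, subadditive, and general monotone costs. It needs no continuity, measurability, scale invariance, or symmetry among machines.

Padding invariance is without loss of generality in worst-case analysis, so the theorem determines the power of \emph{all} TIE mechanisms on these domains. When the number of jobs is unrestricted, the optimal ratio is exactly $m$ for the expected makespan and exactly $m^{1-1/p}$ for the expected $\ell_p$ norm of the loads. For every monotone norm it is attained by a deterministic weighted VCG mechanism (Theorem~\ref{thm:ratio}). The gain from randomization for additive costs disappears entirely, as Table~\ref{tab} shows.

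\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Costs & Deterministic & Universally truthful & TIE\\
\hline
Additive & $m$ \cite{CKK23} & $m/2+o(m)$ \cite{ACK26a,ACK26b,WXZ26} & $(m+1)/2$ \cite{ACK26a,Li26,WXZ26}\\
Submodular & $m$ \cite{CKK23} & $m$ (this paper) & $m$ (this paper)\\
\hline
\end{tabular}
\caption{Optimal approximation ratios for the makespan on $m\ge3$ machines.}
\label{tab}
\end{table}

\subsection{Technical Overview}\label{sec:overview}

We describe weights by a positive probability vector $\nu$. Weighted VCG minimizes $\sum_i c_i(S_i)/\nu_i$ over all allocations; call the minimum $\OPT_\nu(c)$. Let $u_i(c)$ be the utility that machine $i$ loses by having cost function $c_i$ instead of zero. If $\nu$ is drawn from a distribution $\mu$, then
\begin{equation}\label{eq:target}
u_i(c)=\int \nu_i\,\OPT_\nu(c)\,d\mu(\nu).
\end{equation}
We want to prove this formula for a mechanism that comes with no weights. We first find a measure $W(c)$ on weight vectors with $u_i(c)=\int\nu_i\,dW(c)$ for all $i$, and then show that $W(c)=\OPT_\nu(c)\,\mu$.

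\subsubsection{Using Truthfulness to Construct a Potential}

\paragraph{Probes and switches.}
A \emph{probe} is an extra additive job with independent exponential costs of a very large mean. Weighted VCG assigns it to machine $k$ with probability $\nu_k$. We turn a probe into a \emph{switch} for machine $k$ by letting that machine process all original jobs at no further cost once it receives the probe. This preserves submodularity. Under weighted VCG, a switch for $k$ multiplies the integrand of~\eqref{eq:target} by $1-\nu_k$. It does so for every machine $i$, although only one cost function has been switched.

\paragraph{A moment problem.}
Now take any padding-invariant mechanism and give each machine $k$ a number $a_k$ of switches. Let $F_i^a$ be the part of $u_i$ that is due to the original jobs, and let $W^a=\sum_iF_i^a$. Since every probe must be assigned, truthfulness yields
\[
W^{a+e_k}=W^a-F^a_k .
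\]
Summing over $k$ gives $\sum_kW^{a+e_k}=(m-1)W^a$. After normalization, this is the consistency condition of an exchangeable sequence, and de Finetti's theorem produces the measure $W(c)$.

\paragraph{The influence of other machines.}
The difficulty in proving this identity is that truthfulness only describes how $u_i$ depends on $c_i$. Another machine's report could affect $u_i$ arbitrarily. We use a probe contested by machines $i$ and $k$ to express $u_i$ in terms of $u_k$. This shows that $u_i$ is nondecreasing and concave in \emph{every} machine's cost function.

\subsubsection{From a Potential to Weighted VCG}

Monotonicity and concavity imply $W(c)\le\OPT_\nu(c)\,\mu$ for a single probability measure $\mu$. The reverse inequality should express that the mechanism cannot beat the weighted optimum. To use this fact we must isolate one weight vector. We add $m$ large jobs and a cap on each machine's cost, chosen so that one machine takes everything unless $\nu$ lies in a small window. The original jobs then contribute only inside the window, where feasibility of the allocation gives the reverse inequality.

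\subsection{Other Related Work}

\paragraph{Characterizations of deterministic mechanisms.}
Lavi, Mu'alem, and Nisan~\cite{LMN03} extend Roberts' theorem to combinatorial auctions under additional conditions, notably independence of irrelevant alternatives. Dobzinski and Sundararajan~\cite{DS08} and Christodoulou, Koutsoupias, and Vidali~\cite{CKV08} give characterizations for two players when all items are allocated. Christodoulou, Koutsoupias, and Kov\'acs~\cite{CKK20} use the rigidity of submodular costs, through a two-player characterization, to prove an $\Omega(\sqrt m)$ deterministic lower bound. Jehiel, Meyer-ter-Vehn, and Moldovanu~\cite{JMM08} connect affine maximizers with potentials. Our $W$ is a measure-valued version of such a potential.

\paragraph{Randomized mechanisms.}
Without money, Gibbard~\cite{Gib77} characterizes strategyproof randomized voting rules as mixtures of simple rules. With money, TIE mechanisms can be more powerful than universally truthful ones under computational constraints~\cite{DD09}. Lower bounds against them, such as that of Dughmi and Vondr\'ak~\cite{DV11}, have bypassed characterization. Nehama~\cite{Neh19} lists the characterization of randomized mechanisms as open.

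\paragraph{Tools from earlier work.}
The fixed-point construction in Section~\ref{sec:padding} is that of~\cite{WXZ26}. Arguing through many copies of a free job appears in~\cite{ACK26a}. Section~\ref{sec:probes} uses the conservation law and rank argument of~\cite{WXZ26}, together with the geometric averaging and bounded-polynomial argument of~\cite{Li26}. We repeat these short proofs because we need them in the presence of nonadditive costs.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Instances and allocations.}
Fix $m\ge2$. A cost function on a finite job set $J\subseteq\N$ is a nondecreasing function $f:2^J\to\R_{\ge0}$ with $f(\varnothing)=0$. Throughout, $\cC$ is one of four classes: the submodular cost functions, the XOS functions (maxima of nonnegative additive functions), the subadditive cost functions, or all cost functions. Each class is a convex cone that contains the submodular cost functions and is closed under restriction. An \emph{instance} is a profile $c=(c_1,\dots,c_m)$ of functions in $\cC$ on a common job set $J$. An \emph{allocation} is a partition $(S_1,\dots,S_m)$ of $J$. We write $c^{i,0}$ for $c$ with $c_i$ replaced by zero.

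We regard a function on $J$ as a function on any larger job set by ignoring the other jobs. Let $\chi_j(S)$ be the indicator of $j\in S$. For a column $v\in\R^m_{\ge0}$, the instance $c\oplus v$ has a new job $j$ and costs $c_i+v_i\chi_j$. We also write $v$ for the instance with this job alone. A job is \emph{free for machine $i$} if adding it to a bundle never changes $c_i$, and \emph{free} if it is free for some machine. Deleting a job means restricting all cost functions to the other jobs.

\paragraph{Switches.}
For $f\in\cC$ on $J$, a set $Z$ of new jobs, and $K\ge f(J)$, define
\[
f^{Z,K}(S)=\begin{cases}K,&S\cap Z\neq\varnothing,\\ f(S),&\text{otherwise}.\end{cases}
\]
Then $f^{Z,K}\in\cC$. For submodular $f$, this follows from $f^{Z,K}(S)=\min\{f(S)+K|S\cap Z|,K\}$. For the other classes, it follows from $f^{Z,K}=\max\{f,\max_{z\in Z}K\chi_z\}$. The map $f\mapsto f^{Z,K}$ is affine and order-preserving.

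\paragraph{Mechanisms and truthfulness.}
A \emph{mechanism} specifies, for every instance $c$ on every finite job set, a random allocation $X=(X_1,\dots,X_m)$ and finite expected payments $\pi_i(c)$. We write $\Pr_c$ and $\E_c$ for probabilities and expectations over $X$. The mechanism is \emph{TIE} if, for all reports of the others, reporting $c_i$ maximizes machine $i$'s expected payment minus its expected cost. Its \emph{disutility} is
\[
u_i(c)=\E_c[c_i(X_i)]-\pi_i(c)+\pi_i(c^{i,0}).
\]
Thus $u_i(c^{i,0})=0$, and TIE is equivalent to
\begin{equation}\label{eq:ic}
u_i(c_i',c_{-i})\le u_i(c)+\E_c\bigl[c_i'(X_i)-c_i(X_i)\bigr]\qquad\text{for all }i,\ c,\ c_i'.
\end{equation}
We use the following standard consequences. The function $u_i$ is nondecreasing and concave in $c_i$. For $h\in\cC$,
\begin{equation}\label{eq:env}
\E_c[c_i(X_i)]\le u_i(c)\le c_i(J),\qquad
u_i(c_i+h,c_{-i})-u_i(c)=\int_0^1\E_{(c_i+th,c_{-i})}[h(X_i)]\,dt,
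\end{equation}
and the integrand is nonincreasing in $t$. If $c$ and $c'$ differ only for machine $i$, with $|c_i-c_i'|\le\kappa$ everywhere and $c_i=c_i'$ on a family $\mathcal A$ of bundles, then
\begin{equation}\label{eq:rare}
|u_i(c)-u_i(c')|\le\kappa\max\bigl\{\Pr\nolimits_c[X_i\notin\mathcal A],\ \Pr\nolimits_{c'}[X_i\notin\mathcal A]\bigr\}.
\end{equation}

\paragraph{Approximation guarantee.}
A norm on $\R^m$ is \emph{monotone} if it is nondecreasing on $\R^m_{\ge0}$. A mechanism is \emph{$\gamma$-approximate} for such a norm if
\[
\E_c\bigl\|(c_i(X_i))_i\bigr\|\le\gamma\min_{(S_1,\dots,S_m)}\bigl\|(c_i(S_i))_i\bigr\|
\]
on every instance, including those with optimum zero. The constant $\gamma$ may depend on $m$ but not on the number of jobs. A mechanism is \emph{bounded} if it has such a guarantee for some monotone norm. Equivalently, there is a finite $\Gamma$ with $\E_c\sum_ic_i(X_i)\le\Gamma\OPT(c)$ for all $c$, where $\OPT$ denotes the minimum total cost. In particular,
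\begin{equation}\label{eq:markov}
\Pr\nolimits_c[j\in X_\ell]\le\min\bigl\{1,\ \Gamma\OPT(c)/c_\ell(\{j\})\bigr\},
\end{equation}
where we read a quotient with zero denominator as $\infty$. By~\eqref{eq:env}, a bounded TIE mechanism also satisfies $u_i(c^{k,0})=0$ for all $i$ and $k$.

\paragraph{Weighted VCG and padding invariance.}
Let $\Delta$ be the probability simplex in $\R^m$ and $\Delta^\circ$ its relative interior. For $\nu\in\Delta^\circ$, put
\[
\OPT_\nu(c)=\min_{(S_1,\dots,S_m)}\sum_i\frac{c_i(S_i)}{\nu_i}.
\]
Note that $\nu_i\OPT_\nu(c)\le c_i(J)$, and hence $\OPT_\nu(c)\le\sum_ic_i(J)$. For a probability measure $\mu$ on $\Delta^\circ$, the mechanism $\VCG_\mu$ draws $\nu$ from $\mu$ and outputs a minimizer. With the usual weighted VCG payments, it is TIE and its disutilities are given by~\eqref{eq:target}.

A mechanism is \emph{padding-invariant} if it satisfies two conditions. First, relabeling the jobs relabels the distribution of the allocation. Second, whenever $\min_iv_i=0$, the allocation of the jobs of $c$ has the same distribution on $c\oplus v$ as on $c$.

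\section{Proof Framework}\label{sec:framework}

We first define the potential that links the two steps in Section~\ref{sec:overview}. We then state three lemmas and derive the main theorems from them.

\subsection{Measure-Valued Potentials}

All measures below are finite Borel measures on $\Delta$ unless stated otherwise. Inequalities, concavity, and increasing limits are understood setwise. We write $|W|$ for the total mass of $W$, and $gW$ for the measure with density $g(\nu)$ with respect to $W$.

\begin{definition}[Potential]\label{def:potential}
A \emph{potential} for a TIE mechanism assigns a nonnegative measure $W(c)$ to each instance so that:
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item $u_i(c)=\int\nu_i\,dW(c)$ for every $i$. In particular, $|W(c)|=\sum_iu_i(c)$.
\item $W(c)$ is nondecreasing and concave in each $c_k$ separately.
\item $W(c)$ does not change when jobs are relabeled or a free job is deleted.
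\item $|W(c\oplus v)|=|W(c)|+|W(v)|$ for every column $v$.
\item There are $\alpha_1,\dots,\alpha_m\ge0$ with sum one such that $\int\nu_i^2\,dW(v)\le\alpha_i$ for every $i$ and every column $v$ with $v_i=1$.
\end{enumerate}
\end{definition}

For example, $\VCG_\mu$ has the potential $W(c)=\OPT_\nu(c)\,\mu$, with $\alpha_i=\int\nu_i\,d\mu$.

We will use one elementary fact. If a nonnegative function $f$ of $m$ nonnegative variables is nondecreasing and concave in each variable, then at positive points
\begin{equation}\label{eq:lip}
f(t')\le f(t)\prod_k\max\{1,t_k'/t_k\}.
\end{equation}
Hence $f$ is locally Lipschitz where all variables are positive.

\subsection{The High-Level Proof Framework}

\begin{lemma}[A potential forces weighted VCG]\label{lem:rigid}
If a bounded TIE mechanism has a potential $W$, then there is a probability measure $\mu$ on $\Delta^\circ$ such that $W(c)=\OPT_\nu(c)\,\mu$ for every instance $c$.
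\end{lemma}

\begin{lemma}[Existence of a potential]\label{lem:exists}
Every bounded, padding-invariant TIE mechanism has a potential.
\end{lemma}

\begin{lemma}[Padding-invariant replacement]\label{lem:replace}
For every TIE mechanism $M$ there is a padding-invariant TIE mechanism that is $\gamma$-approximate for a monotone norm whenever $M$ is.
\end{lemma}

We prove Lemma~\ref{lem:rigid} in Section~\ref{sec:rigid}, since it explains the five properties of a potential. The other two lemmas are proved in Section~\ref{sec:construct}.

\begin{theorem}[Our main result]\label{thm:main}
Let $m\ge2$ and let $\cC$ be any of the four classes. For every bounded, padding-invariant TIE mechanism on $\cC$, there is a unique probability measure $\mu$ on $\Delta^\circ$ such that
\[
u_i(c)=\int\nu_i\,\OPT_\nu(c)\,d\mu(\nu)
\]
for every machine $i$ and every instance $c$. Moreover, for every job set and Lebesgue-almost every instance on it, each bundle $X_i$ has the same distribution as under $\VCG_\mu$.
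\end{theorem}

\begin{proof}
The formula follows from Lemmas~\ref{lem:rigid} and~\ref{lem:exists} and (P1). For a single job with a positive column $p$, the right derivative of $u_1$ in $p_1$ is $\mu\{\nu:\nu_1/\nu_k>p_1/p_k\text{ for all }k\ne1\}$. These numbers determine $\mu$.

Fix $J$ and view cost functions as vectors indexed by the nonempty bundles. The class $\cC$ is convex and full-dimensional, so almost every instance has every $c_i$ in its interior. For each $\nu$, the instances on which two allocations tie lie in finitely many hyperplanes. By Fubini's theorem, almost every instance has a unique minimizer for $\mu$-almost every $\nu$. At an instance with both properties, dominated convergence shows that the partial derivative of $u_i$ in $c_i(S)$ is the probability that $\VCG_\mu$ gives $S$ to machine $i$. By~\eqref{eq:ic}, this derivative also equals $\Pr_c[X_i=S]$.
\end{proof}

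The lower bound uses the following instances, which also appear in Section~\ref{sec:rigid}. A \emph{star} has jobs $o_1,\dots,o_m$ and parameters $0<b_i\le T_i$. We call $o_k$ \emph{foreign} to machine $i$ if $k\ne i$. Machine $i$ pays $b_i$ for the bundle $\{o_i\}$ and $T_i$ for every bundle that contains a foreign job. This is a switch applied to $b_i\chi_{o_i}$, so it is submodular. For a star,
\begin{equation}\label{eq:star}
\OPT_\nu=\min\Bigl\{\sum_i\frac{b_i}{\nu_i},\ \min_i\frac{T_i}{\nu_i}\Bigr\}.
\end{equation}

\begin{theorem}[Optimal ratio for every monotone norm]\label{thm:ratio}
Let $m\ge2$, let $\cC$ be any of the four classes, and let $\|\cdot\|$ be a monotone norm. The best approximation ratio of a TIE mechanism, over instances with any number of jobs, is
\[
\gamma^*=\max\Bigl\{\sum_i\|e_i\|\,b_i:\ b\in\R^m_{\ge0},\ \|b\|=1\Bigr\}.
\]
A deterministic weighted VCG mechanism attains it. In particular, $\gamma^*=m$ for the makespan and $\gamma^*=m^{1-1/p}$ for the $\ell_p$ norm.
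\end{theorem}

\begin{proof}
Every load vector $L$ satisfies $\|L\|\le\sum_i\|e_i\|L_i\le\gamma^*\|L\|$. Hence minimizing $\sum_i\|e_i\|c_i(S_i)$ is $\gamma^*$-approximate.

For the lower bound, we may assume $\gamma^*>1$. By Lemma~\ref{lem:replace}, it suffices to consider a bounded, padding-invariant mechanism. Fix $1\le t<\gamma^*$ and a positive vector $b$ with $\|b\|=1$ and $\sum_i\|e_i\|b_i>t$. Consider the star with $T_i=t/\|e_i\|$. We have $b_i\le T_i$ because $\|e_i\|b_i\le\|b\|$. Since $\sum_ib_i/T_i>1$,
\[
\sum_i\frac{b_i}{\nu_i}=\sum_i\frac{b_i}{T_i}\cdot\frac{T_i}{\nu_i}>\min_i\frac{T_i}{\nu_i}\qquad\text{for every }\nu\in\Delta^\circ.
\]
The same holds after lowering $b_1$ by a small $\delta>0$. By~\eqref{eq:star} and Theorem~\ref{thm:main}, this change does not affect $u_1$. By~\eqref{eq:ic}, it lowers $u_1$ by at least $\delta\Pr[X_1=\{o_1\}]$. So $X_1=\{o_1\}$ has probability zero, and almost surely some machine $i$ receives a foreign job. The norm of the loads is then at least $T_i\|e_i\|=t$, while the optimum is at most $\|b\|=1$. Let $t\uparrow\gamma^*$.
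\end{proof}

\begin{remark}[Scope of the characterization]
Theorem~\ref{thm:main} fails on the additive domain. With two machines, assign each job to machine $1$ when $p_1<\psi(p_2)$, where $\psi$ is continuous, increasing, nonlinear, and satisfies $q/2\le\psi(q)\le2q$. This rule is truthful, bounded, and padding-invariant, but it is not scale-invariant. Some link between different job sets is also necessary, since otherwise a mechanism could use this rule for one job and VCG for more jobs. In the converse direction, $\VCG_\mu$ with uniform tie-breaking is padding-invariant, and it is bounded whenever $\max_i\nu_i/\min_i\nu_i$ has finite mean.
\end{remark}

\section{From a Potential to Weighted VCG}\label{sec:rigid}

In this section, we fix a bounded TIE mechanism with a potential $W$ and prove Lemma~\ref{lem:rigid}. We repeatedly use that an inequality between two finite measures of equal mass is an equality.

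\subsection{The Distribution of Weights}

We first extract one probability measure for each machine, using a job that only this machine can afford.

\begin{lemma}\label{lem:lipschitz}
For each machine $i$ there is a probability measure $\mu_i$ on $\{\nu\in\Delta:\nu_i>0\}$ such that, for every instance $c$, every $t\ge0$, and every $c_i'\in\cC$ with $c_i'\le c_i+t$,
\[
\nu_iW(c_i',c_{-i})\le\nu_iW(c)+t\mu_i .
\]
\end{lemma}

\begin{proof}
Let $v(t,H)$ be the column with entry $t$ for machine $i$ and $H$ for all others. By (P2), the measures $\nu_iW(v(t,H))$ increase with $H$. Call their limit $\rho_t$. By~\eqref{eq:env} and~\eqref{eq:markov}, their masses lie between $t(1-m\Gamma t/H)$ and $t$, so $|\rho_t|=t$. The measure $\rho_t$ is concave in $t$ and $\rho_0=0$. Hence $\rho_t/t$ is nonincreasing in $t$ and has constant mass. Therefore $\rho_t=t\mu_i$, where $\mu_i=\rho_1$ gives no mass to $\{\nu_i=0\}$.

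Now add a job $o$ to $c$. Give machine $i$ the cost $c_i(S)+t\,\mathbf 1[S\ne\varnothing]$ and each other machine $k$ the cost $c_k+H\chi_o$. Let $M_t$ be the increasing limit of $\nu_iW$ on this instance as $H\to\infty$. By (P3), $M_0=\nu_iW(c)$. By~\eqref{eq:ic}, $|M_t|\le|M_0|+t$. Lowering the costs to $t\chi_o$ and $H\chi_o$ and deleting the jobs of $c$ shows that $M_t\ge t\mu_i$. Concavity in $t$ gives, for $0<\delta<1$,
\[
M_t\ge(1-\delta)M_0+\delta M_{t/\delta}\ge(1-\delta)M_0+t\mu_i .
\]
Letting $\delta\downarrow0$ and comparing masses yields $M_t=M_0+t\mu_i$. Finally, lower machine $i$'s cost to $c_i'$ and delete $o$, which has become free. This gives $\nu_iW(c_i',c_{-i})\le M_t$.
\end{proof}

Since $\nu_iW(c^{i,0})=0$, the lemma implies
\begin{equation}\label{eq:abs}
\nu_iW(c)\le c_i(J)\,\mu_i .
\end{equation}
Next we show that all machines see the same distribution.

\begin{lemma}\label{lem:common}
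The measures $\mu_i$ all equal one probability measure $\mu$ on $\Delta^\circ$. Moreover, $|W(p)|=\int\OPT_\nu(p)\,d\mu$ for every column $p$.
\end{lemma}

\begin{proof}
Let $g_i$ be the density of $\mu_i$ with respect to $\bar\mu=\sum_k\mu_k$, and let $\mu=\sum_i\nu_i\mu_i$. By (P5) and the definition of $\mu_i$, we have $|\mu|\le\sum_i\alpha_i=1$. Since $W(p)=\sum_i\nu_iW(p)$, inequality~\eqref{eq:abs} shows that $W(p)$ has a density with respect to $\bar\mu$ and that
\begin{equation}\label{eq:single}
|W(p)|\le\int\min_{i:\nu_i>0}\frac{p_ig_i}{\nu_i}\,d\bar\mu .
\end{equation}

Let the entries of $p$ be independent exponential variables of mean one. Each $u_i(p)$ is locally Lipschitz on positive columns by (P1), (P2), and~\eqref{eq:lip}. Almost everywhere, $\partial u_i/\partial p_i$ is the probability that machine $i$ receives the job, and these probabilities sum to one. Since $u_i=0$ when $p_i=0$, integration by parts gives $\E|W(p)|=\sum_i\E u_i(p)=1$. Taking expectations in~\eqref{eq:single}, we obtain
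\[
1\le\int\Bigl(\sum_{i:\nu_i>0}\frac{\nu_i}{g_i}\Bigr)^{-1}d\bar\mu\le\int\sum_i\nu_ig_i\,d\bar\mu=|\mu|\le1 .
\]
The middle inequality compares the harmonic and arithmetic means of the $g_i$ with weights $\nu_i$. Equality forces the $g_i$ with $\nu_i>0$ to agree almost everywhere. Thus $\mu_i=\mu$ on $\{\nu_i>0\}$. Equality must also hold in~\eqref{eq:single} for almost every $p$, and by continuity for every positive $p$:
\[
|W(p)|=\int\min_{i:\nu_i>0}\frac{p_i}{\nu_i}\,d\mu .
\]

Take $p_k=\varepsilon$ and all other entries equal to one. The right side is at least $\mu\{\nu_k=0\}$. The left side tends to zero with $\varepsilon$, because $u_k(p)\le\varepsilon$ and, by~\eqref{eq:env} and~\eqref{eq:markov}, $u_i(p)\le\int_0^1\min\{1,\Gamma\varepsilon/t\}\,dt$ for $i\ne k$. Hence $\mu$ is concentrated on $\Delta^\circ$, and $\mu_i=\mu$ for all $i$. This proves the formula for positive $p$. If $p$ has a zero entry, both sides are zero.
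\end{proof}

By~\eqref{eq:abs}, every $W(c)$ is also concentrated on $\Delta^\circ$. We may therefore divide by $\nu_i$ in Lemma~\ref{lem:lipschitz}.

\subsection{An Upper Bound, with Equality on Stars}

\begin{lemma}\label{lem:upper}
Every instance satisfies $W(c)\le\OPT_\nu(c)\,\mu$. Equality holds for additive instances and for stars.
\end{lemma}

\begin{proof}
Fix an allocation $(S_1,\dots,S_m)$ and put $d_i(S)=c_i(J)\,|S\setminus S_i|$. Every job is free in $d$, so $W(d)=0$. Also $c_i\le d_i+c_i(S_i)$. Replace $d_i$ by $c_i$ for one machine at a time. Lemma~\ref{lem:lipschitz} gives $W(c)\le\bigl(\sum_ic_i(S_i)/\nu_i\bigr)\mu$. Taking the minimum of these finitely many densities proves the inequality. For an additive instance, both sides have the same mass by (P4) and Lemma~\ref{lem:common}, so they are equal.

Let $c$ be a star and let $\nu'\in\Delta^\circ$. Put $\theta=\OPT_{\nu'}(c)/\sum_j(b_j/\nu_j')\le1$. Let $d^{\nu'}$ be the additive instance in which machine $i$ pays $\theta\nu_i'b_j/\nu_j'$ for job $o_j$. In $d^{\nu'}$, machine $i$ pays at most $b_i$ for $o_i$ and pays $\nu_i'\OPT_{\nu'}(c)\le T_i$ for all jobs together. So $d^{\nu'}_i\le c_i$ for every $i$, and (P2) gives
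\[
W(c)\ge\OPT_\nu(d^{\nu'})\,\mu .
\]
The density on the right is continuous in $(\nu,\nu')$ and equals $\OPT_\nu(c)$ when $\nu'=\nu$. Taking the supremum over a countable dense set of $\nu'$ proves equality for stars.
\end{proof}

\subsection{Isolating a Weight Vector}

So far, feasibility has entered only through the fact that each job's allocation probabilities sum to one. The last step uses that the bundles form a partition in every outcome.

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Fix an instance $c$ on $J$, a number $\varepsilon>0$, and a center $w\in\Delta^\circ$. For $\nu\in\Delta^\circ$, define
\[
r_i=\frac{w_i}{\nu_i},\qquad A_0=\sum_ir_i,\qquad A_i=(1+\varepsilon)m\,r_i,\qquad A=\min_{0\le\ell\le m}A_\ell .
\]
Our window is $\Omega_w=\{\nu:A_0<A_i\text{ for all }i\in[m]\}$. On $\Omega_w$ we have $\max_ir_i<(1+m\varepsilon)\min_ir_i$. Since $\sum_i\nu_ir_i=1$, it follows that
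\begin{equation}\label{eq:window}
(1+m\varepsilon)^{-1}\le r_i\le1+m\varepsilon\qquad\text{on }\Omega_w .
\end{equation}
By Fubini's theorem, for Lebesgue-almost every $w$ the numbers $A_0,\dots,A_m$ are distinct $\mu$-almost surely. Fix such a $w$.

Let $s$ be large. Add jobs $o_1,\dots,o_m$, and put $b_i=sw_i$ and $T_i=(1+\varepsilon)msw_i$. For $t\in[0,1]^m$, define an instance $D(t)$ as follows. Machine $i$ pays $T_i$ for every bundle containing a foreign job $o_k$, and pays $t_ic_i+b_i\chi_{o_i}$ on all other bundles. For large $s$ this is a switch, so it belongs to $\cC$. Write $tc=(t_ic_i)_i$.

\medskip\noindent\emph{The original jobs matter only inside the window.}
The instance $D(0)$ is a star together with free jobs, so $W(D(0))=sA\,\mu$. We claim that
\begin{equation}\label{eq:local}
0\le W(D(t))-W(D(0))\le\mathbf 1_{\Omega_w}W(c).
\end{equation}
The first inequality is (P2). Outside $\Omega_w$, giving all jobs to one machine shows that $\OPT_\nu(D(t))\le sA$, and Lemma~\ref{lem:upper} gives the second inequality there. For the window itself, set every $b_i$ to zero. The jobs $o_i$ become free, so the potential becomes $W(tc)\le W(c)$. By Lemma~\ref{lem:lipschitz}, restoring the $b_i$ adds at most $sA_0\,\mu$, which equals $W(D(0))$ on $\Omega_w$. This proves~\eqref{eq:local}.

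\medskip\noindent\emph{The probability of receiving a foreign job.}
Let $E_i$ be the event that machine $i$ receives no foreign job. Put $\delta=s^{-1/2}$, and let $D'(t)$ be $D(t)$ with $T_i$ lowered by $\delta sw_i$. By~\eqref{eq:local}, $u_i(D(t))\le u_i(D(0))+c_i(J)$. By (P2), $u_i(D'(t))\ge u_i(D'(0))$. Using~\eqref{eq:ic} and equality on stars, we get
\[
\delta sw_i\Pr\nolimits_{D(t)}[\overline{E_i}]\le u_i(D(t))-u_i(D'(t))\le c_i(J)+\delta sw_i\,\mu\{A_i-\delta r_i<A\}.
\]
So $\Pr_{D(t)}[\overline{E_i}]\le\mu\{A_i=A\}+o(1)$ as $s\to\infty$, uniformly in $t$. Ties have measure zero, so the union bound gives
\begin{equation}\label{eq:home}
\Pr\nolimits_{D(t)}[E_1\cap\dots\cap E_m]\ge\mu(\Omega_w)-o(1).
\end{equation}

\medskip\noindent\emph{Using feasibility.}
Let $\Psi(t)=|W(D(t))|$. By~\eqref{eq:lip}, $\Psi$ is locally Lipschitz on $(0,1)^m$ and hence differentiable almost everywhere. For $0<\tau<t_i$, the measure $W(D(t))-W(D(t-\tau e_i))$ is nonnegative and, by~\eqref{eq:local}, concentrated on $\Omega_w$. Thus~\eqref{eq:ic} and~\eqref{eq:window} give
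\[
\tau\,\E_{D(t)}[c_i(X_i)\mathbf 1_{E_i}]\le u_i(D(t))-u_i(D(t-\tau e_i))\le(1+m\varepsilon)w_i\bigl(\Psi(t)-\Psi(t-\tau e_i)\bigr).
\]
Every outcome satisfies $\sum_it_ic_i(X_i)/w_i\ge\OPT_w(tc)$. Together with~\eqref{eq:home}, this shows that at every point of differentiability
\[
(1+m\varepsilon)\sum_it_i\,\partial_i\Psi(t)\ge\bigl(\mu(\Omega_w)-o(1)\bigr)\OPT_w(tc).
\]
For almost every $t$, this inequality holds at almost every point of the segment from $0$ to $t$. The right side is homogeneous of degree one in $t$. Integrating along the segment and applying~\eqref{eq:local} gives
\[
(1+m\varepsilon)\,W(c)(\Omega_w)\ge(1+m\varepsilon)\bigl(\Psi(t)-\Psi(0)\bigr)\ge\bigl(\mu(\Omega_w)-o(1)\bigr)\OPT_w(tc).
\]
Let $t\to(1,\dots,1)$ and then $s\to\infty$. By~\eqref{eq:window},
\begin{equation}\label{eq:lower}
(1+m\varepsilon)^2\,W(c)(\Omega_w)\ge\int_{\Omega_w}\OPT_\nu(c)\,d\mu .
\end{equation}

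Taking logarithms identifies $\Delta^\circ$ with $\R^m$ modulo constant vectors. In these coordinates, $\Omega_w$ is the translate by $w$ of a fixed nonempty bounded open set. Integrate~\eqref{eq:lower} over $w$ with respect to Lebesgue measure in these coordinates, and cancel the volume of that set. This gives $(1+m\varepsilon)^2|W(c)|\ge\int\OPT_\nu(c)\,d\mu$. Letting $\varepsilon\downarrow0$ shows that the two measures in Lemma~\ref{lem:upper} have equal mass, so they are equal.
\end{proof}

\section{Constructing the Potential}\label{sec:construct}

We first prove Lemma~\ref{lem:replace}. The rest of the section proves Lemma~\ref{lem:exists}.

\subsection{A Padding-Invariant Replacement}\label{sec:padding}

We follow~\cite{WXZ26}. The Markov--Kakutani theorem~\cite{Kak38} states that commuting continuous affine self-maps of a nonempty compact convex subset of a product of real lines have a common fixed point.

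\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Represent a TIE mechanism by its allocation distributions and disutilities on all instances. Payments are recovered as $\E_c[c_i(X_i)]-u_i(c)$. Let $\mathcal K$ be the set of TIE mechanisms that commute with job relabeling and satisfy every approximation guarantee of $M$. Averaging $M$ over all bijections from $J$ to $\{1,\dots,|J|\}$ shows that $\mathcal K$ is nonempty. Every coordinate is bounded by~\eqref{eq:env}, and every defining condition is a linear equality or weak inequality in finitely many coordinates. So $\mathcal K$ is compact and convex.

For a column $v$ with $\min_iv_i=0$, define a new mechanism as follows. On $c$, it runs the old mechanism on $c\oplus v$ and drops the added job. Its disutilities are $u_i(c\oplus v)-u_i(c^{i,0}\oplus v)$, and they satisfy~\eqref{eq:ic}. Adding the job leaves the optimum unchanged for every monotone norm, and dropping it cannot raise a load. This therefore defines a continuous affine self-map of $\mathcal K$. The maps for $v$ and $v'$ commute: both compositions run the mechanism on $c\oplus v\oplus v'$ and have disutilities $u_i(c\oplus v\oplus v')-u_i(c^{i,0}\oplus v\oplus v')$. A common fixed point is the required mechanism.
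\end{proof}

From now on, fix a bounded, padding-invariant TIE mechanism. By~\eqref{eq:env}, its disutilities are invariant under job relabeling.

\begin{lemma}\label{lem:free}
If $\min_kv_k=0$, then $u_i(c\oplus v)=u_i(c)$ for all $i$ and $c$.
\end{lemma}

\begin{proof}
Padding invariance and~\eqref{eq:env} give $u_i(c\oplus v)=u_i(c)+u_i(c^{i,0}\oplus v)$. The last term is zero if $v_i=0$. Suppose $v_i>0$, and let $y$ be the probability that machine $i$ receives the added job in $c^{i,0}\oplus v$. If we add $n$ copies of the job, padding invariance shows that each copy goes to machine $i$ with probability $y$. Hence $nv_iy\le\Gamma\OPT(c^{i,0})$, and $y=0$. This holds for every positive value of $v_i$, so~\eqref{eq:env} shows that the last term is zero.
\end{proof}

\subsection{Probes}\label{sec:probes}

\paragraph{Averaging without measurability.}
We would like to give probes exponential costs, but the mechanism need not be measurable. As in~\cite{Li26}, we use geometric distributions. Fix a nonprincipal ultrafilter $\mathcal U$ on $\N$. Let $F$ be a function of finitely many nonnegative variables, with at most linear growth, and prescribe a positive mean for each variable. Let $\Av_nF$ be the expectation of $F$ when the variables are independent and geometric on $\{0,1/n,2/n,\dots\}$ with these means. Define $\Av F=\lim_{n\to\mathcal U}\Av_nF$.

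The operator $\Av$ is linear, preserves inequalities, and is unaffected by reordering variables or dropping unused ones. It has three further properties.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item If $F$ is continuous on the open orthant, then $\Av F$ is its expectation under independent exponential variables. This follows from weak convergence and uniform integrability.
\item $\Av F$ is continuous in the means. The derivative of $\Av_nF$ in the mean $P$ of a variable $p$ is $\operatorname{Cov}(F,p)/\operatorname{Var}(p)$. Since $\operatorname{Var}(p)\ge P^2$, it is locally bounded uniformly in $n$.
\item If $F\ge0$ and $\Av F=0$, then the average remains zero when a variable is increased by a positive integer $K$. The shifted distribution has density at most $e^{K/P}$ with respect to the original one.
\end{enumerate}
Let $\varphi(x)=\E\min\{1,x/\xi\}$, where $\xi$ is exponential with mean one. This function is increasing and concave, and $\varphi(x)=O(x\log(1/x))$ as $x\downarrow0$. For distinct variables $p,q$ with means $P,Q$ and constants $a,b\ge0$, property (A1) and Jensen's inequality give
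\[
\Av\min\{1,(a+bq)/p\}\le\varphi\bigl((a+bQ)/P\bigr).
\]
We use this whenever we average~\eqref{eq:markov}.

\paragraph{The conservation law.}
Suppose that each machine $i$ has a cost function of the form $f_i+p_i\chi_z$, where $f_i\in\cC$ may also depend on the job $z$. We call $z$ a \emph{probe} with means $P_1,\dots,P_m$ when we average over its column $p$ with these means. Let $y_i$ be the probability that machine $i$ receives $z$.

\begin{lemma}\label{lem:conservation}
For every probe,
\[
\Av\bigl[u_i-u_i|_{p_i=0}\bigr]=P_i\Av y_i\qquad\text{and}\qquad\sum_i\Av y_i=1 .
\]
This remains true when the average also ranges over other probes.
\end{lemma}

\begin{proof}
Fix all variables except $p_i$. Under $\Av_n$ we have $\Pr[p_i\ge r/n]=\rho^r$, where $\rho=nP_i/(1+nP_i)$. Hence
\[
\Av_n[u_i(p_i)-u_i(0)]=\sum_{r\ge0}\rho^{r+1}\Bigl(u_i\bigl(\tfrac{r+1}n\bigr)-u_i\bigl(\tfrac rn\bigr)\Bigr).
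\]
By~\eqref{eq:ic}, each increment lies between $y_i(\frac{r+1}{n})/n$ and $y_i(\frac rn)/n$. So the sum lies between $P_i\Av_ny_i-1/n$ and $P_i\Av_ny_i$. Average over the other variables and take the limit. The second identity holds because $z$ is always assigned.
\end{proof}

The next lemma extends padding invariance, on average, to additive jobs that are not free.

\begin{lemma}\label{lem:noinfluence}
For every instance $c$, every machine $i$, and all means,
\[
\Av\bigl[u_i(c\oplus p)-u_i(c^{i,0}\oplus p)\bigr]=u_i(c).
\]
\end{lemma}

\begin{proof}
For a list $L$ of mean vectors, let $U_i(L)$ be the average of $u_i$ on $c$ with one additive probe appended for each member of $L$. This is symmetric in the members of $L$. Write $\nabla_PU_i(L)=U_i(L,P)-U_i(L)$. Lemmas~\ref{lem:free} and~\ref{lem:conservation} give $\sum_i\nabla_PU_i(L)/P_i=1$. Take mean vectors $P^1,\dots,P^m$, and apply the other $m-1$ differences to the identity for $P^r$:
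\[
\sum_i\frac1{P_i^r}\,\nabla_{P^1}\cdots\nabla_{P^m}U_i(L)=0\qquad(r\in[m]).
\]
If the matrix $(1/P_i^r)$ is invertible, all these $m$-fold differences vanish. Invertible matrices are dense, so by (A2) they always vanish.

Thus the average of $u_i$ on $c$ with $n$ probes of one fixed mean vector is a polynomial in $n$. The same holds for $c^{i,0}$. By~\eqref{eq:ic}, the difference of the two polynomials lies in $[0,c_i(J)]$ for every $n\ge0$, so it is constant. Compare $n=1$ with $n=0$.
\end{proof}

If some machine has the zero cost function in an instance $d$, then $u_\ell(d)=0$ for every $\ell$. The function averaged in Lemma~\ref{lem:noinfluence} is nonnegative. So (A3) gives, for all machines $k,\ell$ and every positive integer $K$,
\begin{equation}\label{eq:zero}
\Av\bigl[u_\ell(d\oplus(p+Ke_k))-u_\ell(d^{\ell,0}\oplus(p+Ke_k))\bigr]=0 .
\end{equation}

\subsection{Monotonicity in the Other Machines' Costs}

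We now express a change in $u_i$ through values of $u_k$. Fix machines $i\ne k$, an instance $d$ on a job set $I$, a function $h\in\cC$ on $I$, and numbers $R,s\ge1$. Put $\kappa=h(I)$ and $B=\OPT(d)+\kappa$. Add a probe $j$ with column $q$. Its mean is $Rs$ for machine $i$, $s$ for machine $k$, and $s^5$ for all others. Define two instances $Q_0$ and $Q_1$, in which machine $i$ has the costs
\[
d_i+(\kappa+q_i)\chi_j\qquad\text{and}\qquad d_i+h^{\{j\},\kappa}+q_i\chi_j,
\]
respectively. In both, every other machine $\ell$ has the cost $d_\ell+q_\ell\chi_j$. Let $\Lambda(Q)=\Av[u_k(Q)-u_k(Q)|_{q_k=0}]$.

\begin{lemma}[Transfer between machines]\label{lem:transfer}
The difference $u_i(d_i+h,d_{-i})-u_i(d)$ equals $R\bigl(\Lambda(Q_0)-\Lambda(Q_1)\bigr)$ up to an error of at most
\begin{equation}\label{eq:error}
2\kappa\,\varphi\Bigl(\frac{\Gamma(B+s)}{Rs}\Bigr)+m\kappa\,\varphi\Bigl(\frac{\Gamma B}{s}\Bigr)+mRs\,\varphi\Bigl(\frac{\Gamma(B+s)}{s^5}\Bigr).
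\end{equation}
\end{lemma}

\begin{proof}
Compare $Q_0$ with $d\oplus q$, and $Q_1$ with $(d_i+h,d_{-i})\oplus q$. In each pair, machine $i$'s costs differ by at most $\kappa$ and agree on bundles without $j$. All four instances have optimum at most $B+q_k$. By~\eqref{eq:rare}, \eqref{eq:markov}, and Lemma~\ref{lem:noinfluence}, the average $\Av[u_i(Q_1)-u_i(Q_0)]$ equals $u_i(d_i+h,d_{-i})-u_i(d)$ up to the first term of~\eqref{eq:error}.

Machine $i$'s costs in $Q_0$ and $Q_1$ agree on bundles containing $j$. When $q_i=0$, both instances have optimum at most $B$. So the absolute value of $\Av[(u_i(Q_1)-u_i(Q_0))|_{q_i=0}]$ is at most the second term.

Finally, for $Q\in\{Q_0,Q_1\}$, Lemma~\ref{lem:conservation} gives
\[
\Av\bigl[u_i(Q)-u_i(Q)|_{q_i=0}\bigr]=Rs-R\Lambda(Q)-Rs\sum_{\ell\ne i,k}\Av y_\ell .
\]
The last subtracted quantity lies between zero and the third term of~\eqref{eq:error}. Subtract the identity for $Q_0$ from the one for $Q_1$.
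\end{proof}

The expression in Lemma~\ref{lem:transfer} has terms of both signs. To obtain monotonicity, we give the switch to machine $k$, and use the lemma to control its effect on machine $i$.

\begin{lemma}[Monotonicity]\label{lem:monotone}
For all machines $i$ and $k$, the disutility $u_i(c)$ is nondecreasing and concave in $c_k$.
\end{lemma}

\begin{proof}
We may assume $i\ne k$. Fix a positive integer $K\ge c_k(J)$. Add a probe $z$ with column $p$. Its mean is $\sigma$ for machine $k$, $\sigma^3$ for machine $i$, and $\sigma^{10}$ for all others. In the instance $G(c)$, machine $k$ has the cost $c_k^{\{z\},K}+p_k\chi_z$ and every other machine $\ell$ has the cost $c_\ell+p_\ell\chi_z$. Note that $\OPT(G(c))\le K+p_k$. We will prove that
\begin{equation}\label{eq:represent}
u_i(c)=\lim_{\sigma\to\infty}\sigma^2\Bigl(\Av u_k(G(c))-\Av u_k(G(c^{i,0}))\Bigr).
\end{equation}

This implies the lemma. The first average is nondecreasing and concave in $c_k$. The second does not depend on $c_k$: machine $k$'s cost lies between $(K+p_k)\chi_z$ and $c_k+(K+p_k)\chi_z$, and these two costs give the same average by~\eqref{eq:zero} with $d=c^{i,0}$. One value of $K$ can be used for any finite set of functions $c_k$.

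\medskip\noindent\emph{Step 1: If $p_i=0$, then $u_i(G(c))=u_i(c)$.}
Fix such a column $p$. Apply Lemma~\ref{lem:transfer} with $h=c_i$ twice, to $d=G(c^{i,0})$ and to $d=c^{i,0}\oplus p$. These instances differ only in machine $k$'s cost, and
\[
c_k+p_k\chi_z\le c_k^{\{z\},K}+p_k\chi_z\le c_k+(K+p_k)\chi_z .
\]
In $Q_0$ and $Q_1$, the job $z$ is free for machine $i$ and additive for every machine other than $k$. By Lemma~\ref{lem:free}, the two outer costs give the same value of $u_k$ there. So does the middle cost, since $u_k$ is nondecreasing in machine $k$'s own cost. The values of $\Lambda$ therefore agree in the two applications. Letting $s\to\infty$ and then $R\to\infty$ makes~\eqref{eq:error} vanish. Thus $u_i(G(c))=u_i(c\oplus p)=u_i(c)$.

\medskip\noindent\emph{Step 2: $\Av[u_i(G(c))-u_i(G(c^{i,0}))]\to0$ as $\sigma\to\infty$.}
Let $\hat c=c^{k,0}$. Then $G(\hat c)=\hat c\oplus(p+Ke_k)$, so the same average for $\hat c$ is zero by~\eqref{eq:zero}. For each fixed $p$, apply Lemma~\ref{lem:transfer} with $h=c_i$ and $s=\sigma^2$, to $d=G(c^{i,0})$ and to $d=G(\hat c^{\,i,0})$. In both applications, $B\le B':=K+p_k+c_i(J)$.

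The two instances differ only in machine $k$'s cost. The difference is at most $K$ and vanishes on bundles containing $z$. By~\eqref{eq:rare} and~\eqref{eq:markov}, corresponding values of $\Lambda$ differ by at most
\[
2K\sum_{\ell\ne k}\min\bigl\{1,\ \Gamma(B'+\sigma^2)/p_\ell\bigr\}.
\]
Now average over $p$. The mean of $B'$ is $O(\sigma)$, and each $p_\ell$ with $\ell\ne k$ has mean at least $\sigma^3$. So the average of this bound tends to zero. For fixed $R$, the average of~\eqref{eq:error} has limit superior at most $2c_i(J)\varphi(\Gamma/R)$. Hence the absolute value of the average in Step 2 has limit superior at most $4c_i(J)\varphi(\Gamma/R)$. Let $R\to\infty$.

\medskip\noindent\emph{Step 3: The conservation law for $z$.}
When $p_k=0$, the optimum is at most $K$, and~\eqref{eq:env} gives $K\Pr[z\in X_k]\le u_k(G(c))\le K$. By~\eqref{eq:markov},
\[
\Av u_k(G(c))|_{p_k=0}=K-O(\sigma^{-3}\log\sigma),\qquad \Av y_\ell=O(\sigma^{-9}\log\sigma)\quad(\ell\ne i,k).
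\]
Multiply $\sum_\ell\Av y_\ell=1$ by $\sigma^3$. Lemma~\ref{lem:conservation} and Step 1 give
\[
\sigma^3=\Av u_i(G(c))-u_i(c)+\sigma^2\bigl(\Av u_k(G(c))-K\bigr)+o(1).
\]
Subtracting the same identity for $c^{i,0}$ and using Step 2 proves~\eqref{eq:represent}.
\end{proof}

Monotonicity lets us delete free jobs even when they interact with other jobs. It also removes the average from Lemma~\ref{lem:noinfluence}.

\begin{lemma}\label{lem:delete}
Deleting a free job changes no disutility. Moreover, $u_i(c\oplus v)=u_i(c)+u_i(v)$ for all $i$, $c$, and $v$.
\end{lemma}

\begin{proof}
Suppose a job is free for machine $\ell$, and let $c'$ be the instance without it. Put $v_\ell=0$ and $v_k=c_k(J)$ for $k\ne\ell$. For every machine, the cost in $c$ lies between the costs in $c'\oplus0$ and $c'\oplus v$. Lemmas~\ref{lem:monotone} and~\ref{lem:free} give $u_i(c)=u_i(c')$.

In particular, $u_i(c^{i,0}\oplus v)=u_i(v)$ for every column $v$. The function $v\mapsto u_i(c\oplus v)-u_i(v)-u_i(c)$ is therefore bounded, and its average is zero for all means by Lemma~\ref{lem:noinfluence}. By Lemma~\ref{lem:monotone} and~\eqref{eq:lip}, it is continuous on the open orthant. By (A1), its Laplace transform vanishes at all positive rates, so the function vanishes on the open orthant. On the boundary it vanishes by Lemma~\ref{lem:free}.
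\end{proof}

\subsection{The Switch Identity}

Let $a\in\N^m$, where $\N$ includes zero. Let $s$ be a large integer and put $K=s^{1/3}$. Take disjoint sets $Z_1,\dots,Z_m$ of probes with $|Z_k|=a_k$, with all means equal to $s$. For an instance $c$ with $\max_kc_k(J)\le K$, define $G^a(c)$ by giving each machine $k$ the cost
\[
c_k^{Z_k,K}+\sum_{z\in Z_1\cup\dots\cup Z_m}p_{kz}\chi_z .
\]
Write $\varnothing$ for the instance with no jobs, and define
\[
F_i^a(c)=\lim_{s\to\mathcal U}\Av\bigl[u_i(G^a(c))-u_i(G^a(\varnothing))\bigr],\qquad W^a(c)=\sum_iF_i^a(c).
\]
The jobs of $J$ are free in $G^a(c^{i,0})$, so $u_i(G^a(\varnothing))=u_i(G^a(c^{i,0}))$ by Lemma~\ref{lem:delete}. The bracket thus lies in $[0,c_i(J)]$, and the limit exists and is nonnegative. We have $F_i^0=u_i$. By Lemmas~\ref{lem:monotone} and~\ref{lem:delete}, each $F_i^a$ is nondecreasing and concave in each $c_k$, and it is unchanged by relabeling jobs or deleting free jobs.

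\begin{lemma}[Switch identity]\label{lem:switch}
For all $c$, $a$, and $k$, we have $W^{a+e_k}(c)=W^a(c)-F_k^a(c)$.
\end{lemma}

\begin{proof}
Let $z$ be the additional probe in $Z_k$. Lemma~\ref{lem:conservation} gives
\begin{equation}\label{eq:switch}
\sum_i\Av u_i(G^{a+e_k}(c))=s+\sum_i\Av u_i(G^{a+e_k}(c))\big|_{p_{iz}=0}.
\end{equation}
For $i\ne k$, setting $p_{iz}=0$ makes $z$ free. By Lemma~\ref{lem:delete}, the corresponding term on the right is $\Av u_i(G^a(c))$.

For the term $i=k$, let $d$ be $G^a(c)$ with machine $k$'s cost replaced by its additive part on the probes. The jobs of $J$ are free in $d$, so $u_k(d)$ does not depend on $c$. When $p_{kz}=0$, machine $k$'s cost in $G^{a+e_k}(c)$ lies between $d_k+K\chi_z$ and $d_k+K$. Let $v$ be the column of $z$ with its $k$th entry replaced by $K$. By~\eqref{eq:ic} and Lemma~\ref{lem:delete},
\[
u_k(d)+u_k(v)\le u_k(G^{a+e_k}(c))\big|_{p_{kz}=0}\le u_k(d)+K .
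\]
By~\eqref{eq:env} and~\eqref{eq:markov}, $\Av u_k(v)\ge K-mK\varphi(\Gamma K/s)=K-o(1)$ as $s\to\infty$. So the term $i=k$ is independent of $c$ up to $o(1)$.

Subtract~\eqref{eq:switch} for $\varnothing$ from~\eqref{eq:switch} for $c$, and take the limit. This gives $W^{a+e_k}(c)=\sum_{i\ne k}F_i^a(c)$.
\end{proof}

We use de Finetti's theorem for a finite alphabet in the following form; see~\cite{HS55}. Suppose that nonnegative numbers $(x_a)_{a\in\N^m}$ satisfy $\sum_kx_{a+e_k}=x_a$ for all $a$. Then there is a finite nonnegative measure $\lambda$ on $\Delta$ with $x_a=\int\prod_k\xi_k^{a_k}\,d\lambda(\xi)$ for all $a$. We also use that a finite signed measure with compact support is determined by its moments.

\begin{proof}[Proof of Lemma~\ref{lem:exists}]
Summing Lemma~\ref{lem:switch} over $k$ gives
\begin{equation}\label{eq:recursion}
\sum_kW^{a+e_k}(c)=(m-1)W^a(c).
\end{equation}
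Apply de Finetti's theorem to $x_a=W^a(c)/(m-1)^{a_1+\dots+a_m}$, and substitute $\nu_k=1-(m-1)\xi_k$. We obtain a unique nonnegative measure $W(c)$ on the compact set $\{\nu:\sum_k\nu_k=1,\ \nu_k\le1\text{ for all }k\}$ such that
\[
W^a(c)=\int\prod_k(1-\nu_k)^{a_k}\,dW(c).
\]
Lemma~\ref{lem:switch} then gives
\begin{equation}\label{eq:moments}
F_i^a(c)=\int\nu_i\prod_k(1-\nu_k)^{a_k}\,dW(c).
\end{equation}

For any signed measure on this set, the integrals of $\prod_k(1-\nu_k)^{a_k}$ satisfy the recursion~\eqref{eq:recursion}. If they are all nonnegative, then de Finetti's theorem and uniqueness show that the measure is nonnegative. By~\eqref{eq:moments}, this applies to $\nu_iW(c)$ for every $i$. Hence $W(c)$ is concentrated on $\Delta$.

It remains to check Definition~\ref{def:potential}. Property (P1) is~\eqref{eq:moments} with $a=0$. The linear inequalities and equalities in (P2) and (P3) hold for every $W^a$, so they hold for $W$ by the preceding paragraph. Property (P4) follows from (P1) and Lemma~\ref{lem:delete}.

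For (P5), let $v$ be the column of a single job $o$, with $v_i=1$. In $G^{e_i}(v)$ there is one probe $z$, with column $p$. Machine $i$'s cost is at least $\chi_o+(K-1+p_i)\chi_z$, and all other costs are additive. Lemma~\ref{lem:delete} gives
\[
u_i(G^{e_i}(v))-u_i(G^{e_i}(\varnothing))\ge u_i(v)+u_i\bigl(p+(K-1)e_i\bigr)-u_i(p+Ke_i)\ge u_i(v)-y_i(p).
\]
Here $y_i(p)$ is the probability that machine $i$ receives the job in the single-job instance $p$, and the last step uses~\eqref{eq:env}. Put $\alpha_i=\lim_{s\to\mathcal U}\Av y_i(p)$. These numbers sum to one and do not depend on $v$. By~\eqref{eq:moments},
\[
\int\nu_i^2\,dW(v)=F_i^0(v)-F_i^{e_i}(v)\le\alpha_i .\qedhere
\]
\end{proof}

\section{Conclusion}

For submodular costs and the three larger classes, padding reduces every bounded TIE mechanism to weighted VCG with random weights. Consequently, deterministic, universally truthful, and TIE mechanisms have the same optimal ratio for every monotone norm of the loads. The proof separates two facts about allocations. That every job is assigned produces the weights, and that the bundles form a partition forces exact optimization under those weights.

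Two questions remain. Our argument uses arbitrarily many auxiliary jobs, so it does not characterize mechanisms for a fixed job set, and it gives no bound on how many jobs the lower bound needs. It also uses nonadditivity through switches of large size. It would be interesting to know which domains between additive and submodular costs still leave room for randomization.

\begin{thebibliography}{99}

\bibitem{ACK26a} G.~Anastasiadis, G.~Christodoulou, E.~Koutsoupias, A.~Kov\'acs, and C.~Schecker. Tight bounds for fractional and randomized truthful scheduling. arXiv:2611.06642, 2026.

\bibitem{ACK26b} G.~Anastasiadis, G.~Christodoulou, E.~Koutsoupias, A.~Kov\'acs, and C.~Schecker. Universally truthful mechanisms for scheduling. arXiv:2609.12621, 2026.

\bibitem{CKK20} G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs. On the Nisan--Ronen conjecture for submodular valuations. In \emph{STOC}, 2020.

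\bibitem{CKK23} G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs. A proof of the Nisan--Ronen conjecture. In \emph{STOC}, 2023.

\bibitem{CKV08} G.~Christodoulou, E.~Koutsoupias, and A.~Vidali. A characterization of 2-player mechanisms for scheduling. In \emph{ESA}, 2008.

\bibitem{DD09} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.

\bibitem{DS08} S.~Dobzinski and M.~Sundararajan. On characterizations of truthful mechanisms for combinatorial auctions and scheduling. In \emph{EC}, 2008.

\bibitem{DV11} S.~Dughmi and J.~Vondr\'ak. Limitations of randomized mechanisms for combinatorial auctions. In \emph{FOCS}, 2011.

\bibitem{Gib77} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45, 1977.

\bibitem{HS55} E.~Hewitt and L.~J. Savage. Symmetric measures on Cartesian products. \emph{Transactions of the American Mathematical Society}, 80, 1955.

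\bibitem{JMM08} P.~Jehiel, M.~Meyer-ter-Vehn, and B.~Moldovanu. Ex-post implementation and preference aggregation via potentials. \emph{Economic Theory}, 37, 2008.

\bibitem{Kak38} S.~Kakutani. Two fixed-point theorems concerning bicompact convex sets. \emph{Proceedings of the Imperial Academy}, 14, 1938.

\bibitem{LMN03} R.~Lavi, A.~Mu'alem, and N.~Nisan. Towards a characterization of truthful combinatorial auctions. In \emph{FOCS}, 2003.

\bibitem{Li26} Y.~Li. Sharp bounds for truthful-in-expectation scheduling. arXiv:2611.05134, 2026.

\bibitem{Neh19} I.~Nehama. Almost quasi-linear utilities in disguise: Positive-representation. An extension of Roberts' theorem. arXiv:1910.12131, 2019.

\bibitem{NR01} N.~Nisan and A.~Ronen. Algorithmic mechanism design. \emph{Games and Economic Behavior}, 35, 2001.

\bibitem{Rob79} K.~Roberts. The characterization of implementable choice rules. In J.-J. Laffont, editor, \emph{Aggregation and Revelation of Preferences}. North-Holland, 1979.

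\bibitem{WXZ26} W.~Wang, C.~Xu, and Y.~Zhang. Tight analysis of randomized truthful scheduling: An $(m+1)/2$ lower bound. arXiv:2611.05142, 2026.

\end{thebibliography}

\end{document}
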